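# Learning Context-Free Grammars from Lexical Types That Do Not Determine the Parse

Claude

*Autonomous unpublished manuscript*

## Abstract

The semantic types of words restrict the ways in which a sentence can be bracketed. Oates, Armstrong, Harris and Nejman (2004) gave a condition under which exactly one bracketing survives, so that reversible grammars become learnable from strings. They left open the case in which several survive. This paper shows that reversible grammars are identifiable in the limit whenever the types settle all but o(n) constituents of each sentence of length n. The bound is sharp: for every ε > 0, identification can fail with εn unsettled constituents, even if every sentence has just two parses. We also give a polynomial-time algorithm that never overgeneralizes and that learns a class containing languages with exponentially many parses per sentence. Finally, the earlier condition is the first level of a hierarchy, and at every level we give an exact, decidable criterion for the learnability of all reversible sublanguages.

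## Introduction

A learner that hears only grammatical sentences is never told that it has generalized too far. For context-free grammars, a standard remedy is to supply the bracketing of each sentence. Reversible grammars can then be identified by merging non-terminals (Sakakibara 1992). Brackets cannot be heard, however, so they have to come from somewhere else.

Oates et al. (2004) proposed that they come from word meanings. If each word has a known semantic type, only the bracketings that type-check need be considered. Their Theorem 1 states that if neighboring nodes of a derivation have combinable types only when they are sisters, then each sentence has a single such bracketing. Sakakibara's algorithm then applies.

This condition is easily violated. A transitive verb between two names can combine with either name first, so *Ann sees Bob* already has two parses. Oates et al. showed that merging over all parses can overgeneralize, and they posed the problem of inferring syntax when parses are not unique.

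We address that problem through the *slack* of a sentence, the number of its constituents that the types fail to settle. The earlier theorem concerns slack zero. We prove four results.

1. One learner identifies every reversible grammar of sublinear slack. It needs no bound on the slack or on the grammar, and every sentence may be ambiguous (Theorem 1).
2. A polynomial-time learner never overgeneralizes on any reversible grammar. It converges if certain brackets are settled in finitely many test sentences, however ambiguous the other sentences are (Theorem 2).
3. Sublinear slack cannot be weakened to slack εn, or to a bound of two on the number of parses (Theorem 3).
4. Suppose that wrong analyses can combine at most r true constituents, where r = 1 is the earlier condition. Then uniqueness of parses is decidable, and bounded slack is a decidable, necessary and sufficient condition for learning all reversible sublanguages (Theorem 4).

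The classes in the first two results each strictly contain the class of reversible grammars covered by the earlier theorem.

## Background

This section fixes notation and collects the standard facts that we use.

### Semantic Types and Parses

The *types* are e, t, and ⟨α, β⟩ for types α and β. A *lexicon* assigns one type τ(a) to each word a of a finite alphabet Σ. Table 1 gives an example.

Table 1: A lexicon for the running example.

| Word | Type |
|---|---|
| Ann, Bob | e |
| sleeps | ⟨e, t⟩ |
| sees | ⟨e, ⟨e, t⟩⟩ |
| says | ⟨t, ⟨e, t⟩⟩ |
| and | ⟨t, ⟨t, t⟩⟩ |

A *tree* is a binary bracketing of a string, called its *yield*. A leaf a has type τ(a). A tree (u v) has type β if one of u and v has type ⟨α, β⟩ and the other has type α. A tree has at most one type, and that type is a subterm of a lexical type. A *parse* of w is a tree of type t with yield w.

A *context* C is a tree in which one leaf is a hole □, and C[s] is the result of filling the hole with s. The subtrees hanging off the path from the root to the hole are the *side trees* of C.

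Except for the output of the algorithm in Theorem 2, grammars are in Chomsky Normal Form, have no useless symbols, and are *typed*. This means that every non-terminal has a type, the start symbol S has type t, and the productions obey the typing rules above. We write N for the set of non-terminals, and we treat a word and the non-terminal directly above it as one node.

Let T(G) be the set of complete derivation trees of G with their non-terminals erased. Every member of T(G) is a parse, but a string of L(G) may have other parses as well. A set of trees is *regular* if a finite tree automaton accepts it.

### Reversible Grammars

A grammar is *reversible* if it satisfies the following conditions.

- **(R1)** Productions with the same right-hand side have the same left-hand side.
- **(R2)** If X → YZ and X → Y′Z are productions and Y and Y′ have the same type, then Y = Y′. The same holds for X → ZY and X → ZY′.

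Sakakibara's definition omits the proviso about types in (R2), so our class includes every typed grammar that is reversible in his sense. Guarding merges by a finite amount of extra information follows Fernau (2002).

A set T of parses has the *exchange property* if, for all s and s′ of the same type,

$$C[s],\ C[s'],\ C'[s]\in T \quad\Longrightarrow\quad C'[s']\in T .$$

The next lemma is the typed form of a familiar characterization (Angluin 1982; Sakakibara 1992).

**Lemma 1** *(a) If G is reversible, then T(G) has the exchange property. (b) Every non-empty regular set of parses with the exchange property is T(G) for some reversible G.*

**Proof:** (a) By (R1) and induction, a tree is derived from at most one non-terminal. A context C and a type for its hole therefore determine the non-terminals of the side trees, as well as the types of all nodes. The root is S, so (R2) determines the non-terminals on the path to the hole. Thus s and s′ are derived from the same non-terminal, and s′ can replace s in the derivation of C′[s].

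(b) Call two subtrees of members of T equivalent if they have the same type and the same contexts complete them to members of T. This is a congruence, and it has finitely many classes because T is regular. By the exchange property, two subtrees of the same type are equivalent as soon as they share one such context. In particular, T is a single class.

Take the classes as non-terminals and T as the start symbol, with productions [a] → a and [(u v)] → [u][v]. Each class derives exactly its members, and (R1) holds by congruence. In the situation of (R2), members of Y and Y′ share a context and a type, so Y = Y′. □

### Identification in the Limit

The learner is given the lexicon and an infinite sequence that lists exactly the strings of a language L. It outputs a grammar after each string. It *identifies* L if, on every such sequence, its outputs settle on one grammar for L. To identify a grammar is to identify its language.

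We use one negative fact. No learner identifies all the members of an infinite chain L₀ ⊊ L₁ ⊊ ⋯ together with their union (Gold 1967; Angluin 1980).

## Learning Syntax from Ambiguous Sentences

We first measure how much of a parse the types leave undetermined, and then give two learners.

### Forced and Open Constituents

The *constituent* at a node of a parse of w is the pair consisting of the node's span in w and its type. A node is *forced* if its constituent occurs in every parse of w, and *open* otherwise. The root and the leaves are forced. All parses of w have equally many nodes, so they have equally many open nodes. This number is the *slack* δ(w). For example, *Ann sees Bob* has slack 1.

Ordered by inclusion, the forced constituents form the *consensus tree* of w. A node of this tree with j + 2 children accounts for j open nodes, and its children can be bracketed in at most 4ʲ ways. Hence

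$$w \text{ has at most } 4^{\delta(w)} \text{ parses.} \tag{1}$$

In particular, δ(w) = 0 exactly when the parse is unique.

A *fragment* of a parse is a connected set R of at least two non-leaf nodes. Its highest node is its *top*, and its other nodes are *interior*. Its *frontier* is the sequence of the |R| + 1 children of its nodes that lie outside R. The fragment is *reparsable* if its frontier has another bracketing that gives the top the same type and contains none of the interior constituents of R. This property depends only on the shape of R and the types on its frontier.

**Lemma 2** *A node of a parse is open if and only if it is interior to a reparsable fragment. In particular, a reparsable fragment in a parse of w has at most δ(w) + 1 nodes.*

**Proof:** Rebracketing a reparsable fragment gives a parse that lacks all of its interior constituents. Conversely, suppose that a node x of a parse π has no counterpart in another parse π′. Let y be the lowest ancestor of x whose constituent occurs in both. The maximal shared constituents strictly below y partition the span of y, and they are the same in both parses. They form the frontier of a fragment of π with top y and with x in its interior. The corresponding part of π′ shows that this fragment is reparsable. □

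On a context-free language, slack cannot grow slowly.

**Lemma 3** *If δ is unbounded on L(G), then there is a constant c such that δ(w) ≥ |w|/c for infinitely many w ∈ L(G).*

**Proof:** Given d ≥ 1, take a shortest w ∈ L(G) with δ(w) ≥ d, and a derivation of w. Mark every node that belongs to a reparsable fragment. A marked node is open or is the parent of an open node, so at most 2δ(w) nodes are marked.

Suppose that a node x and a proper descendant y carry the same non-terminal, and that every marked node in the subtree at x lies in the subtree at y. Replacing the first subtree by the second preserves every reparsable fragment. By Lemma 2, this gives a shorter string of L(G) with slack at least d. So no such pair exists.

It follows that a subtree without marks has at most $2^{|N|}$ leaves. Now consider the tree formed by the marked nodes and their ancestors. At most 4δ(w) of its nodes are marked or branch within it. Directly above each of these lies a chain of at most |N| other nodes. This tree therefore has at most 4δ(w)(|N| + 1) nodes, and only subtrees without marks hang from it. Hence |w| ≤ cδ(w), where c depends only on G. Letting d grow gives infinitely many such strings. □

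### Learning with Sublinear Slack

A rival grammar may explain each example by a different one of its parses, in a way that avoids the merges needed to generalize. The next lemma shows that, under bounded slack, it cannot keep doing so. The proof applies Ramsey's theorem to pairs of cut points, a device taken from the block pumping argument of Ehrenfeucht, Parikh and Rozenberg (1981). Here the colors are the parses of a single sentence.

**Lemma 4** *If δ is bounded on L(G), then there is a finite F ⊆ L(G) such that every reversible grammar H with F ⊆ L(H) satisfies L(G) ⊆ L(H).*

No assumption is made about the size or the slack of H.

**Proof:** Let δ ≤ d on L(G). By Ramsey's theorem (Ramsey 1930), there is an m such that every coloring of the pairs from {1, …, m} with $4^d$ colors has a monochromatic triangle.

The *profile* of a node in a derivation of G consists of its non-terminal, together with the relative positions and the types of its descendants at distance at most d. Let p be the number of profiles. Let F be the set of yields of those derivations in which every path from the root has at most d + pm nodes.

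Let H be reversible with F ⊆ L(H). We show by induction on length that every w ∈ L(G) lies in L(H). Assume that w ∉ F, and fix a derivation of w with tree π. Some path has more than d + pm nodes, of which at most d are open. That path therefore contains forced nodes $x_1,\dots,x_m$, listed from the top down, with a common profile. Let α be their type, and write $\pi=C_i[s_i]$, where $s_i$ is the subtree at $x_i$.

For i < j, the tree $C_i[s_j]$ belongs to T(G). Its yield $w_{ij}$ is shorter than w, so by induction it has a parse $\rho_{ij}\in T(H)$.

We claim that the root of $s_j$ is forced in $C_i[s_j]$. Otherwise it is interior to a reparsable fragment. Since $w_{ij}\in L(G)$, that fragment has at most d + 1 nodes, so it and its frontier reach at most distance d below the root of $s_j$. The nodes $x_i$ and $x_j$ have the same profile. The same fragment, with the same types, therefore occurs in $C_i[s_i]=\pi$ with $x_i$ in its interior. This is impossible because $x_i$ is forced.

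By the claim, $\rho_{ij}=C'[s']$, where C′ has the same words on each side of its hole as $C_i$, and s′ has type α and the same yield as $s_j$. Write $s_i=D[s_j]$. Then C′[D[s′]] is a parse of w. Use this parse as the color of the pair {i, j}. By (1), there are at most $4^d$ colors.

Every parse ρ of w contains the forced constituent of each $x_i$, and so splits there as $\rho=C_i^\rho[s_i^\rho]$. If the pair i < j has color ρ, then by construction

$$C_i^\rho[s_j^\rho]=\rho_{ij}\in T(H).$$

Choose i < j < l such that all three pairs have the same color ρ. Then T(H) contains

$$C_i^\rho[s_l^\rho],\qquad C_i^\rho[s_j^\rho],\qquad C_j^\rho[s_l^\rho].$$

Both $s_j^\rho$ and $s_l^\rho$ have type α. The exchange property gives $\rho=C_j^\rho[s_j^\rho]\in T(H)$, so w ∈ L(H). □

**Theorem 1** *There is an algorithm that, given the lexicon and positive string examples, identifies in the limit every reversible grammar G for which*

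$$\max\{\delta(w): w\in L(G),\ |w|\le n\}=o(n).$$

**Proof:** By Lemma 3, δ is bounded on L = L(G), so Lemma 4 supplies a set F. The passage from such a set to a learner is standard (Angluin 1980; Kobayashi 1996), and we include it for completeness.

Enumerate the reversible grammars over the lexicon as H₁, H₂, …. After n examples, call an index i ≤ n *consistent* if $L(H_i)$ contains all of them. Output $H_i$ for the least consistent i such that

$$L(H_i)\cap\Sigma^{\le n}\subseteq L(H_j)\quad\text{for every consistent } j .$$

If there is no such i, output any grammar. All of these tests are decidable.

Let k be the least index of a grammar for L. Once n ≥ k and F has appeared, every consistent grammar generates a superset of L, so k passes the test. Consider i < k. If $L\not\subseteq L(H_i)$, then i is eventually inconsistent. Otherwise $L(H_i)$ contains a string outside L, and i fails the test against j = k for all large n. The output therefore settles on $H_k$. □

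Lemma 3 shows that the slack of each such target is in fact bounded. The bound varies with the target, and the learner is not told it.

### Merging on Forced Constituents

The learner of Theorem 1 works by enumeration, and we claim no efficiency for it. The following modification of Sakakibara's algorithm is efficient. Its input is a finite non-empty set E of sentences.

1. Compute the consensus tree of each sentence.
2. Label every root S, and label every other node with a fresh non-terminal of the node's type. Read off a production X → a at each leaf and a production X → Y₁⋯Yₖ at each other node.
3. While two lexical productions or two binary productions violate (R1) or (R2), merge the offending non-terminals.

Productions with k ≥ 3 stay in the grammar, but they never cause a merge. Call the output H(E).

To describe when the algorithm converges, let K be a set of non-terminals of G that contains S. A *piece* is a partial derivation that uses at least one production, has its root in K, and is expanded until a word or a member of K is reached on every branch. Assume that every recursion of G passes through K, so that there are finitely many pieces.

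For each X ∈ K, choose a tree $s_X$ derived from X. Also choose a context $C_X$ derived from S with X in its hole, taking $C_S=\square$. The *probe* of a piece with root X is obtained by placing the piece in $C_X$ and replacing each of its unexpanded leaves Y by $s_Y$. We say that G is *pinned* if K and these choices can be made so that:

- each tree $C_X[s_X]$ has only forced nodes; and
- in each probe, all nodes of $C_X$ (including the hole) and of the inserted trees $s_Y$ are forced.

The yields of the trees $C_X[s_X]$ and of the probes are the *test sentences*. Nothing is required of the nodes inside a piece, or of any other sentence. Every grammar with unique parses is pinned, with K = N and arbitrary choices.

**Theorem 2** *The grammar H(E) can be computed in time polynomial in the total length of E and the size of the lexicon. If G is reversible and E ⊆ L(G), then*

$$E\subseteq L(H(E))\subseteq L(G).$$

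*If G is also pinned and E contains its test sentences, then L(H(E)) = L(G). Consequently, pinned reversible grammars are identifiable in the limit with polynomial update time.*

**Proof:** A chart indexed by spans and types counts the trees of each type over each span, as in Oates et al. (2004). The corresponding outside chart counts the contexts that complete such a tree to a parse. A constituent is forced exactly when the product of its two counts equals the number of parses. The counts have O(|w|) bits, so step 1 takes polynomial time. Each merge removes a non-terminal, so the other steps do too. Clearly E ⊆ L(H(E)).

For the second inclusion, fix a derivation in G of each sentence of E. Every node of a consensus tree occurs in the corresponding derivation. Map its label to the non-terminal of G found there. Under this map, lexical and binary productions become productions of G, and longer productions become derivations in G. Since G is reversible, each merge joins two labels with the same image. The map therefore survives step 3, and it turns derivations of H(E) into derivations of G.

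Now suppose that E contains the test sentences. Call an occurrence of a tree or context in a consensus tree *intact* if all its nodes are present, so that it uses only lexical and binary productions. These productions satisfy (R1) and (R2) after step 3. As in Lemma 1(a), all intact occurrences of one tree have the same label at the root. Likewise, all intact occurrences of one context, with one hole type, have the same label at the hole.

Let [X] be the label at the root of $s_X$ in the consensus tree $C_X[s_X]$. Then [S] is the start symbol. In the consensus tree of a probe, $C_X$ and the inserted trees $s_Y$ are intact. So the hole is labeled [X], and the root of each $s_Y$ is labeled [Y]. Hence [X] derives the sequence of leaves of the piece, with [Y] in place of each Y. Every derivation of G is assembled from pieces, so L(G) ⊆ L(H(E)).

To identify G in the limit, recompute H(E) only when the current grammar rejects an example. A correct hypothesis is then never changed. An incorrect one generates a proper subset of L(G) and is eventually replaced. Any recomputation after the test sentences have appeared is correct. □

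As an illustration, take Table 1 and the following reversible grammar. A word in a binary production stands for its own preterminal.

$$\begin{aligned}
S&\to NP\ VP \mid S\ X, & X&\to \textit{and}\ S,\\
VP&\to \textit{sleeps}\mid \textit{sees}\ NP\mid \textit{says}\ S, & NP&\to \textit{Ann}\mid\textit{Bob}.
\end{aligned}$$

A conjunction of m transitive clauses has at least $2^m$ parses. Take K = {S, NP}, $s_{NP}$ = *Ann*, $s_S$ = (*Ann sleeps*) and $C_{NP}$ = (□ *sleeps*). In every parse, *sleeps* must combine with the name before it, so the grammar is pinned. Its language is learned from five sentences: *Ann sleeps*, *Bob sleeps*, *Ann sees Ann*, *Ann says Ann sleeps*, and *Ann sleeps and Ann sleeps*.

If *sleeps* and *and* are removed, the language is still infinite, and every sentence has slack exactly 1. That grammar falls under Theorem 1 and is not pinned. Thus neither theorem contains the other.

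The learner of Theorem 1 identifies both classes at once. Indeed, by the inclusions in Theorem 2, the test sentences of a pinned reversible grammar have the property of the set F in Lemma 4.

## Limits of Learning from Types

This section shows that the slack bound in Theorem 1 is the best possible. It then turns that bound into an exact criterion for grammars whose ambiguity is local.

### Two Parses per Sentence

**Theorem 3** *For every ε > 0 there are a lexicon and a class of grammars, reversible even in Sakakibara's sense, such that every sentence w has exactly two parses and δ(w) ≤ ε|w|, yet the class is not identifiable in the limit.*

**Proof:** Let p₀, p₁, p₂, q₀, q₁, q₂ be six distinct types of the form ⟨e, ⟨e, … ⟨e, t⟩…⟩⟩. No tree will have type e, so these six types never act as functions. Use the lexicon of Table 2.

Table 2: The lexicon for Theorem 3. Subscripts are taken modulo 3.

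| Word | Type |
|---|---|
| x | p₀ |
| y | p₁ |
| gᵢ (i = 0, 1, 2) | ⟨pᵢ, pᵢ₊₁⟩ |
| h | ⟨p₀, p₂⟩ |
| z | ⟨p₀, ⟨τ(h), ⟨p₀, ⟨p₁, t⟩⟩⟩⟩ |

For n ≥ 0, let

$$w_n = z\;x\;h\;(g_2g_0g_1)^n\,g_2\;h\;x\;(g_0g_2g_1)^n\,y .$$

Type t can arise only by applying z to four consecutive arguments, of types p₀, τ(h), p₀ and p₁. The second argument must be one of the two occurrences of the word h. Each other argument grows from a single x or y by absorbing neighboring words one at a time.

Suppose that the second argument is the later h. The first argument is then $xh(g_2g_0g_1)^ng_2$. It has a single typed bracketing, of type p₀. The third argument must be x alone, since xg₀ has type p₁ and cannot absorb g₂. The fourth is $(g_0g_2g_1)^ny$, which has a single typed bracketing, of type p₁. Call the result the *separated* parse.

Suppose instead that the second argument is the earlier h. The first argument is then x. The third grows from the later x and must absorb everything back to the earlier h. If it begins by absorbing g₀, it has type p₁ between h and g₂, and is stuck. So it absorbs h and then g₂, and has type p₀ again.

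From then on, until the words on its left are exhausted, exactly one neighbor applies at each step. The words absorbed are g₀ on the right, g₁ on the left, g₂ on the right, g₀ on the left, g₁ on the right, and g₂ on the left. This cycle occurs n times and leaves y as the fourth argument. Call the result the *nested* parse. Thus $w_n$ has exactly two parses.

The nested parses are generated by

$$\begin{gathered}
S\to A_3\,y,\qquad A_3\to A_2M_0,\qquad A_2\to A_1h,\qquad A_1\to z\,x,\\
M_0\to g_2M_5,\qquad M_5\to h\,x\mid M_4\,g_1,\qquad M_4\to g_0M_3,\\
M_3\to M_2\,g_2,\qquad M_2\to g_1M_1,\qquad M_1\to M_0\,g_0 .
\end{gathered}$$

All right-hand sides are distinct, and the two productions for M₅ differ in both positions. So this is a reversible grammar for $\{w_n:n\ge0\}$.

For each m, take the separated parses of $w_0,\dots,w_m$. Label their roots S, and use one non-terminal for each distinct proper subtree. All right-hand sides are again distinct. Only S can have several productions, and any two of them differ in both positions, because each child of the root determines n. So $\{w_0,\dots,w_m\}$ also has a reversible grammar. These languages form an infinite chain whose union is in the class, so the class is not identifiable.

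It remains to reduce the relative slack. Replace each gᵢ by a phrase $a_ib_i^k$, where bᵢ has type qᵢ, and aᵢ takes k arguments of type qᵢ and returns τ(gᵢ). For j < k, the tree over $a_ib_i^j$ cannot be an argument, so it must apply to an adjacent bᵢ. The word before aᵢ is never bᵢ, so it applies to the next word on the right.

Every parse therefore builds each phrase in the same way, and the parses correspond exactly to those of $w_n$. The grammars remain reversible when each phrase is derived by its own chain of productions. The new sentence has slack at most $|w_n|=6n+7$ and length at least (6n + 1)k. Any k ≥ 7/ε suffices. □

The number of parses is therefore the wrong measure in general. Learning is possible with one parse per sentence and can be impossible with two, if the two are far apart.

### Ambiguous Loops

A grammar has an *ambiguous loop* if some derivation has a tree C[D[s]] with the following properties. The root and the hole of D carry the same non-terminal. There is also a context D′ ≠ D, with the same words as D on each side of the hole, such that D′[s] has the type of s.

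**Lemma 5** *If G has an ambiguous loop, then the reversible grammars whose languages lie inside L(G) do not form an identifiable class.*

**Proof:** Under composition, contexts form a free monoid generated by the one-step contexts (□ u) and (u □). Let |B| be the number of words in a context or tree B.

Replacing s by some $D^j[s]$, assume that s is larger than every side tree of C, D and D′. Choose k such that $U=D^k$ satisfies |U| > |s|, and let $V=D'D^{k-1}$. Then U ≠ V and |U| = |V|. This gives the following fact.

(∗) If one context begins with U and another with V, any common prefix of the two has fewer than |U| words. The same holds for suffixes.

Define

$$W_\infty=\{CVU^{2n}V:n\ge0\},\qquad W_m=\{CU^nVVU^n:0\le n\le m\}.$$

In either set, filling member n with s gives a parse with the same yield as $CU^{2n+2}[s]\in T(G)$. The yields of the sets $W_m[s]$ therefore form an infinite chain inside L(G), whose union is the set of yields of $W_\infty[s]$. All of these sets of trees are regular. By Lemma 1(b), it suffices to verify the exchange property.

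Let W be one of the sets. By (∗), no member of W is a prefix of another. Suppose that B[u], B[u′] and B′[u] lie in W[s]. We may assume that u ≠ u′ and B ≠ B′.

We first reduce the question to one about contexts. In a tree Ω[s] with Ω ∈ W, any subtree at least as large as s is rooted on the path to the hole of Ω. The sizes of u and u′ differ by at least 2|U|, so one of them is larger than s. Thus B is a prefix of the member Ω of W that gives the larger of B[u] and B[u′].

Let Ω′ be the member that gives the smaller tree. The side trees of B are smaller than s, so the path to the hole of B cannot branch off the path to the hole of Ω′. Hence one of B and Ω′ is a prefix of the other. Since Ω′ is not a prefix of Ω, it is B that is a prefix of Ω′. So u = Q[s] and u′ = Q′[s], with BQ and BQ′ in W. The observation about sizes, applied to B′Q[s], also gives B′Q ∈ W.

Suppose that $W=W_m$ and $BQ=CU^nVVU^n$. Then B is also a prefix of a different member, and Q is also a suffix of a different member. By (∗), |B| < |C| + (n + 1)|U| and |Q| < (n + 1)|U|. This contradicts |BQ| = |C| + (2n + 2)|U|, so the case does not arise.

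Suppose that $W=W_\infty$, and that BQ, BQ′ and B′Q are members n, n′ and n″. In the free group on the one-step contexts,

$$B'Q'=(B'Q)(BQ)^{-1}(BQ')=CV\,U^{2(n''-n+n')}\,V .$$

If the exponent were negative, then by (∗) cancellation would remove fewer than |U| words from each end of the middle factor. An inverse generator would survive, which is impossible because B′Q′ is a context. Hence B′Q′ ∈ W, as required. □

### Locally Ambiguous Grammars

Take k ≥ 2 nodes of a derivation whose spans are disjoint and consecutive. A *false start of width k* is a bracketing of these nodes that has a type, and none of whose k − 1 new nodes is a constituent of the derivation. For r ≥ 1, call G *r-local* if no derivation has a false start of width greater than r.

Every false start contains one of width 2, which is a pair of neighboring non-sister nodes with combinable types. The 1-local grammars are therefore exactly those that satisfy the hypothesis of Theorem 1 of Oates et al. (2004), with each word identified with its preterminal. The running example without *and* is 2-local but not 1-local.

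**Theorem 4** *Given G and r, it is decidable whether G is r-local. If it is, then the following statements are equivalent.*

1. *The slack is bounded on L(G).*
2. *The number of parses is bounded on L(G).*
3. *G has no ambiguous loop.*
4. *The reversible grammars whose languages lie inside L(G) form an identifiable class.*

*For r-local G, it is decidable whether these statements hold, and whether every sentence has a unique parse. For a fixed lexicon and fixed r, all three decisions take time polynomial in the size of G.*

**Proof:** Suppose that G is r-local, and consider the alternative bracketing of a reparsable fragment. Each child of its top is a frontier node or the root of a false start. The frontier therefore has at most 2r nodes, and the fragment has fewer than 2r nodes.

Statement 1 implies statement 2 by (1), and it implies statement 4 by Theorem 1. Statement 2 implies statement 3, because an ambiguous loop gives the yield of $CD^n[s]$ at least $2^n$ parses. Statement 4 implies statement 3 by Lemma 5. It remains to show that unbounded slack produces an ambiguous loop.

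In a derivation, mark the tops of the reparsable fragments. By Lemma 2, every open node lies less than 2r steps below a mark. So if the slack is unbounded, the number M of marks can be made arbitrarily large.

Walk from the root to a leaf, always entering a child whose subtree has at least as many marks as its sister's. Call a node on this walk *busy* if it is marked, or if the subtree that the walk leaves aside there contains a mark. One plus the number of marks in the current subtree shrinks by a factor of at most two at a busy node, and is unchanged at other nodes. So there are at least log₂(M + 1) busy nodes.

For large M, two busy nodes at distance at least 2r carry the same non-terminal. The context D between them contains a whole reparsable fragment: either one whose top is the upper node, or one in the subtree left aside there. Rebracketing this fragment gives the required context D′. This proves the equivalence.

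For the decisions, we use the theorem that a set of finite labeled trees defined in monadic second-order logic is effectively regular (Thatcher & Wright 1968). Label each node of a derivation with its type. A false start of width greater than r contains one of width between r + 1 and 2r, namely a minimal subtree of width greater than r.

The existence of such a false start is a first-order property. One quantifies over at most 2r nodes, lists the finitely many typed bracketings, and compares spans through their first and last leaves. So r-locality reduces to the emptiness of a regular set of derivations.

If G is r-local, then Lemma 2 and the bound on fragments make "x is open" first-order as well. The derivations of G with their open nodes flagged thus form an effectively regular set. Regard an automaton for this set as a context-free grammar that emits one symbol • at each flagged node and nothing else. It generates $\{\bullet^{\delta(w)}:w\in L(G)\}$. The slack is bounded exactly when this language is finite, and parses are unique exactly when it contains only the empty string. Both properties are decidable in polynomial time.

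The formulas depend only on the lexicon and on r. When these are fixed, so are their automata, and the products with G have polynomial size. □

For r = 1 there are no reparsable fragments, and we recover the earlier uniqueness theorem. For larger r, the test also recognizes harmless violations of its hypothesis. If *old* has type ⟨e, e⟩, for instance, then ((*old Ann*) *sleeps*) has the false start (*Ann sleeps*) but only one parse.

## Conclusion

Lexical types need not determine the parse for syntax to be learnable. Theorems 1 and 3 place the threshold for reversible grammars between sublinear and linear slack. Theorem 2 gives an efficient learner that tolerates exponential ambiguity when finitely many sentences fix the points at which constituents attach. Theorem 4 extends the condition of Oates et al. to a hierarchy with an exact test at each level.

The closest work is that of Oates et al. (2004), from which we take the model, the typed chart and the question. Dudau-Sofronie, Tellier and Tommasi (2001; 2003) also learn from typed sentences, but their targets are categorial grammars in which the categories of a word are distinguished by their types. Kanazawa (1996) passes from structures to strings for categorial grammars with a bounded number of categories per word. His argument rests on finite elasticity, which reversible grammars lack, as the chain in Theorem 3 shows.

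Clark and Eyraud (2007) learn from strings by assuming that substrings which share a context are interchangeable. Kuriyama (2014; 2026) restricts that assumption by a finite typing of strings. His typing is a homomorphism into a finite semigroup or monoid, and does not depend on a bracketing. Pereira and Schabes (1992) use partial bracketings, similar to our consensus trees, to estimate the probabilities of a stochastic grammar.

Three questions remain open here. The first is whether the whole class of Theorem 1 can be learned with polynomial time and data. The second is what replaces Theorem 4 for grammars that are not r-local for any r. The third is whether uniqueness of parses is decidable for such grammars.
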